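\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{infthm}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fs}{F_{\mathrm{Stab}}}
\newcommand{\stabn}{\mathrm{Stab}(n)}

\title{Extremality of stabilizer states under single-copy measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
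\maketitle

\begin{abstract}
\noindent We ask whether stabilizer states are exactly the $n$-qubit states that look least random in a random stabilizer basis. We show that they are, in two senses. First, for any number of repetitions of the measurement, they minimize the rank of the outcomes in the likelihood-ratio order. In particular, they are the exact minimizers of the average spanning probability of Hinsche and Helsen. Second, they are the only minimizers of the average entropy of the outcome, and the minimum is $n-\sum_{j=1}^n(2^j+1)^{-1}$. As a consequence, learning a stabilizer state with vanishing error from non-adaptive single-copy measurements takes $(0.654\ldots+o(1))\,n^2$ copies.

We then show that linear dependencies are the earliest sign of stabilizer structure available to a single-copy observer. With $t$ copies, no adaptive single-copy protocol distinguishes a random stabilizer state from the maximally mixed state with bias above $O(2^{(t-n)/2})$, whereas a rank test solves stabilizer testing with $n+O(1/\epsilon)$ copies. At fixed accuracy and confidence, single-copy stabilizer testing therefore takes $n\pm O(1)$ copies.
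\end{abstract}

\tableofcontents

\section{Introduction}
Applying a random Clifford unitary and measuring in the computational basis is a standard way to examine an unknown quantum state one copy at a time. Hinsche and Helsen \cite{HH} used this measurement for \emph{stabilizer testing}: deciding whether an $n$-qubit state is a stabilizer state or has fidelity at most $1-\epsilon$ with every stabilizer state. Their algorithm fixes a random stabilizer basis, collects $K$ differences of outcomes, and checks whether these span $\F^n$. They call the probability that they do the \emph{average spanning probability}.

The algorithm is guided by the principle that stabilizer states have the strongest tendency towards linear dependencies. In \cite{HH} this is proved for pure states, for $n\ge3$ and $K\ge5n$, and up to an additive error $2^{-n}$. That suffices for testing. However, the proof is a union bound, and it does not reach the range $K\approx n$ in which dependencies first appear.

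\begin{question}
Are stabilizer states exactly the states whose outcomes in a random stabilizer basis are least random? Can any single-copy statistic reveal a stabilizer state earlier than linear dependencies do?
\end{question}

The first part resembles the Wehrl problem for spin coherent states, which Lieb and Solovej solved by a comparison valid for all convex functions \cite{LS}. No such comparison can hold here. Stabilizer states form a $3$-design \cite{KG}, so the outcome probabilities of all pure states share their first three moments. Any extremality has to start at fourth order.

\subsection{Results}
Our first result is an exact form of the principle above.

\begin{infthm}[Rank]
For all $n$ and $K$, stabilizer states minimize the rank of $K$ outcome differences in a random stabilizer basis, in the likelihood-ratio order. For $K\geq\max(n,2)$, they are the only minimizers of the average spanning probability, even among mixed states.
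\end{infthm}

The inequality does not need identical or independent copies. It holds whenever the joint state stays positive under the partial transpose of each single copy. It also leads to a magic monotone that can be estimated efficiently from single copies (Corollary~\ref{cor:monotone}), which was asked for in \cite{HH}.

The second result concerns a single outcome. Put
\begin{equation}
c_n:=\sum_{j=1}^n\frac1{2^j+1},\qquad c_\infty=0.764\ldots
\end{equation}

\begin{infthm}[Entropy]
The Shannon entropy of any $n$-qubit state, averaged over all stabilizer bases, is at least $n-c_n$ bits, with equality exactly for stabilizer states. Non-adaptive single-copy learning of stabilizer states with vanishing error takes $(1+o(1))\,n^2/(2c_\infty)$ copies.
\end{infthm}

The third result shows that no statistic reveals a stabilizer state earlier than the rank.

\begin{infthm}[Threshold]
Single-copy stabilizer testing requires $n-O(1)$ copies. A polynomial-time adaptive algorithm that only computes ranks and kernels solves it with $n+O(1/\epsilon)$ copies.
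\end{infthm}

Thus testing with single copies costs the same, up to an additive constant, as learning with collective measurements \cite{CCLW,HL}. We also show that the non-adaptive algorithm of \cite{HH}, run with a different $K$, has the optimal order $O(n+1/\epsilon)$, and we give a variant with perfect completeness.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
&\textbf{Previously}&\textbf{This work}\\\hline
Extremality of spanning&$K\ge5n$, error $2^{-n}$ \cite{HH}&all $K$, exact\\\hline
Average entropy, large $n$&$\gtrsim n-0.854$ \cite{KZG}&$\ge n-0.764\ldots$, tight\\\hline
Adaptive testing&$\Theta(n+1/\epsilon)$ \cite{AS,BEGMS}&$n-O(1)\le t\le n+O(1/\epsilon)$\\\hline
Non-adaptive testing&$O(n/\epsilon^2)$ \cite{HH}&$\Theta(n+1/\epsilon)$\\\hline
Non-adaptive learning&$\Theta(n^2)$ \cite{ABDY,AS}&$(0.654\ldots+o(1))\,n^2$\\\hline
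\end{tabular}
\caption{Comparison with earlier work. The last three rows count the copies $t$ used by single-copy algorithms.}
\end{table}

\subsection{Technical overview}
\paragraph{Rank:} Any $n-1$ independent commuting Pauli operators can be completed to a stabilizer basis in exactly three ways, by measuring $X$, $Y$ or $Z$ on the remaining qubit. Condition on the first $n-1$ outcome bits of every copy. The probability that the last bit fails to raise the rank is then an average of terms $\langle X^{\otimes w}+Y^{\otimes w}+Z^{\otimes w}\rangle/3$ with $w$ even. A partial transpose shows that stabilizer states maximize every such term. Counting in two ways turns this into a bound on the ratio between the probabilities of consecutive ranks.

\paragraph{Entropy:} We expose a random stabilizer state one generator at a time. Each step multiplies its normalized overlap with $\psi$ by $1\pm\langle P\rangle$. If a test function has a non-negative fourth derivative, averaging it over the sign gives a convex function of $\langle P\rangle^2$. The mean of $\langle P\rangle^2$ is fixed by purity, so the extremum is attained when $\langle P\rangle^2\in\{0,1\}$ for all $P$.

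\paragraph{Threshold:} One rank test costs about $n$ copies and has constant bias, so we cannot afford to repeat it. We amplify the bias beforehand. In a few short rounds we keep the Pauli operators whose outcomes were constant and redraw the rest of the basis. For a stabilizer state, each round adds on average more than $0.70$ independent stabilizers to the basis. For a far state it adds fewer than $0.44$. One rank test then reads off the total. For the lower bound, we compute exactly how much one outcome changes the state of the other copies in Hilbert--Schmidt norm. Passing to the trace norm is harmless, because a constant fraction of the generators of the Clifford commutant are unitary.

\subsection{Related work}
\paragraph{Stabilizer testing:} With two-copy measurements, the number of copies needed is independent of $n$ \cite{GNW}. For single copies, \cite{HH} proved the bounds $\Omega(\sqrt n)$ and $O(n/\epsilon^2)$. Arunachalam and Schatzki \cite{AS} improved them to $\Omega(n)$ and $O(n/\epsilon)$. We follow their plan of conditioning on the first outcome and recursing. Their key estimate is of order $2^{(3t-n)/2}$, so it stops at about $n/3$ copies. Bittel, Eisert, Gong, Mele and Schatzki \cite{BEGMS} gave adaptive single-copy algorithms that learn with $O(n)$ copies and test with $O(n+1/\epsilon)$. The idea of changing the basis while preserving the stabilizers it already contains is theirs. Their tester runs this process until the state is learned, while ours stops after a number of rounds independent of $n$.

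\paragraph{Entropy and moment inequalities:} For one qubit, our entropy bound is due to S\'anchez \cite{San}. Kueng, Zhu and Gross \cite{KZG} treated $n$ qubits by a linear program over four moments. The integer cases of our moment inequality also follow from bounds on the Clifford commutant \cite{BELMO}. Li and Liu \cite{LL} use a recursion over one random Pauli operator at a time to determine the worst-case Fisher information of the same measurement. Other extremal properties of stabilizer states appear in \cite{Bu} and, for the Wehrl entropy of a Weyl--Heisenberg orbit, in \cite{Nic}.

\paragraph{Learning:} Single-copy learning of stabilizer states goes back to \cite{AG}. Our learner refines the random-basis approach of \cite{GIKL}, where computational difference sampling was introduced. Our converse is the Fano argument of \cite{ABDY}, supplied with the exact information per copy.

\subsection{Open Problems}
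\begin{enumerate}
\item \textbf{Monotonicity:} Is the average spanning probability, divided by its stabilizer value, itself a magic monotone? We prove monotonicity only for a different function of the rank.
\item \textbf{Other models:} Our lower bound covers adaptive protocols that measure each copy once. Does it extend to all PPT measurements? Can a non-adaptive tester, or one with perfect completeness, use only $(1+o(1))n$ copies?
\item \textbf{The critical window:} What is the limiting optimal bias at $t=n+s$ for fixed $s$?
\end{enumerate}

\section{Preliminaries}
A \emph{single-copy} protocol measures each copy with a POVM and then discards it. The POVM may depend on earlier outcomes. The protocol is \emph{non-adaptive} if all POVMs are chosen in advance, possibly at random. Entropies are in bits, and $|d|$ is the Hamming weight of a binary vector $d$.

\subsection{Pauli operators and isotropic subspaces}
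We label the Hermitian Pauli operators $P_x$ by $x\in\F^{2n}$ and write $W^\perp$ for the symplectic complement of a subspace $W$. The subspace is \emph{isotropic} if $W\subseteq W^\perp$ and \emph{Lagrangian} if $W=W^\perp$. The set of pure stabilizer states is $\stabn$, and we write $S=\ket S\!\bra S$. For a state $\rho$, put
\begin{equation}
a_x:=\tr(\rho P_x),\qquad A_\alpha(\rho):=2^{-n}\sum_xa_x^{2\alpha},\qquad \Fs(\rho):=\max_{S\in\stabn}\tr(\rho S).
\end{equation}
We have $A_1(\rho)=\tr\rho^2\le1$. Anticommuting Pauli operators satisfy $a_x^2+a_y^2\le1$, which gives the following standard fact.

\begin{fact}[see \cite{GNW,HH}]\label{fact:M}
Some Lagrangian $M_\rho$ contains every $x$ with $a_x^2>1/2$. For integers $\alpha\ge2$ we have $A_\alpha(\rho)\le1$, with equality if and only if $\rho\in\stabn$.
\end{fact}

To \emph{measure} an isotropic subspace $W$, choose signs that make $x\mapsto\pm P_x$ a representation of $W$ and measure these operators jointly. The outcome is a linear functional $s\in W^*$. For a Lagrangian this is a measurement in a stabilizer basis, so each outcome has probability at most $\Fs(\rho)$. A random Clifford measurement is the measurement of a uniformly random Lagrangian. If a stabilizer state with Lagrangian $M$ is measured in a Lagrangian $L$, the outcome is uniform on a coset of the annihilator of $L\cap M$.

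If $H$ is isotropic of dimension $n-h$, then $H^\perp/H$ is a symplectic space of dimension $2h$. Its Lagrangians are the spaces $L/H$ with $L\supseteq H$ Lagrangian.

\begin{fact}[Symplectic reduction]\label{fact:red}
Let $H,N$ be isotropic, and let $\bar N:=((N\cap H^\perp)+H)/H$. Then $\bar N$ is isotropic, and for every Lagrangian $L\supseteq H$,
\begin{align}
\dim\bar N&=\dim\big(N+(H\cap N^\perp)\big)-\dim H,\label{eq:red1}\\
\dim(L\cap N)&=\dim(H\cap N)+\dim\big((L/H)\cap\bar N\big).\label{eq:red2}
\end{align}
In particular, $\bar N$ is Lagrangian if $N$ is, and $N+(L\cap N^\perp)$ is Lagrangian for every Lagrangian $L$.
\end{fact}
\begin{proof}
The quotient map $N\cap H^\perp\to\bar N$ has kernel $N\cap H$, and the preimage of $(L/H)\cap\bar N$ is $L\cap N$. This gives \eqref{eq:red2}. The symplectic pairing of $N$ with $H$ has rank $\dim N-\dim(N\cap H^\perp)=\dim H-\dim(H\cap N^\perp)$, which gives \eqref{eq:red1}. The last claim is the case $H=L$.
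\end{proof}

\subsection{Random Lagrangians and random stabilizer states}
A fixed $x\ne0$ lies in a uniformly random Lagrangian with probability $1/(2^n+1)$. Throughout, $\beta_1,\beta_2,\dots$ are independent Bernoulli variables with $\Pr[\beta_j=1]=1/(2^j+1)$. For Lagrangian $N$, the next lemma is a form of the count in \cite{KG}.

\begin{lemma}\label{lem:bern}
If $N$ is isotropic of dimension $n-\nu$ and $L$ is a uniformly random Lagrangian, then $\dim(L\cap N)$ is distributed as $\beta_{\nu+1}+\dots+\beta_n$.
\end{lemma}
\begin{proof}
The case $N=0$ is trivial. Otherwise pick $0\neq x\in N$ and let $\bar L$ be the reduction of $L$ to $x^\perp/\langle x\rangle$. Then $\dim(L\cap N)=\mathbf 1[x\in L]+\dim(\bar L\cap(N/\langle x\rangle))$. The symplectic maps fixing $x$ act transitively on the Lagrangians of $x^\perp/\langle x\rangle$. Hence $\bar L$ is uniform and independent of the event $x\in L$, and we conclude by induction.
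\end{proof}

For a pure state $\psi$ and a uniformly random $S\in\stabn$, define
\begin{equation}
X_\psi:=2^n\,|\!\braket{S|\psi}\!|^2 .
\end{equation}
Write $X^*_n$ for this variable when $\psi$ is a stabilizer state. If the two Lagrangians meet in dimension $k$, then $X^*_n$ equals $2^k$ with probability $2^{-k}$ and is zero otherwise. By Lemma~\ref{lem:bern}, $X_n^*$ is distributed as a product $B_1\cdots B_n$ of independent variables, where $B_j=1$ if $\beta_j=0$ and $B_j$ is uniform on $\{0,2\}$ if $\beta_j=1$. Thus, for $\alpha>0$,
\begin{equation}\label{eq:mom}
\Ex (X_n^*)^\alpha=\prod_{j=1}^n\frac{2^j+2^{\alpha-1}}{2^j+1},\qquad \Ex X_n^*\log_2X_n^*=c_n .
\end{equation}

\subsection{Constant subspaces and the corank}
There is more than one way to form differences of outcomes. The following definition covers them all.

\begin{definition}
A \emph{pattern} is a subspace $E\subseteq\F^t$ all of whose vectors have even weight. We write $K=\dim E$. Measure an isotropic subspace $W$ on each of $t$ registers, with outcomes $s_1,\dots,s_t$. The \emph{constant subspace} and the \emph{corank} are
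\begin{equation}
\cN(W):=\Big\{x\in W:\ \sum_id_is_i(x)=0\text{ for all }d\in E\Big\},\qquad k(W):=\dim\cN(W).
\end{equation}
\end{definition}

The map $E\to W^*$, $d\mapsto\sum_id_is_i$, has rank $\dim W-k(W)$. It does not depend on the choice of signs, since $|d|$ is even. For $W'\subseteq W$, the space $\cN(W)\cap W'$ is distributed as $\cN(W')$.

In the \emph{full pattern}, $t=K+1$ and $E$ contains all vectors of even weight. Then $\cN(W)$ consists of the Pauli operators that took the same value on all copies. In the \emph{paired pattern}, $t=2K$ and $E$ is spanned by the vectors $e_{2i-1}+e_{2i}$. This is computational difference sampling, and $\Pr[k(L)=0]$ for uniform $L$ is the average spanning probability of \cite{HH}.

\begin{lemma}\label{lem:g}
Let the input be $\rho^{\otimes t}$, and put $g(u):=2^{-K}\sum_{d\in E}u^{|d|/2}$.
\begin{enumerate}[label=(\alph*)]
\item If every outcome of $W$ has probability at most $\pi$, then $\Pr[\cN(W)=W]\le\pi^K$.
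\item For $x\in W$, we have $\Pr[x\in\cN(W)]=g(a_x^2)$. Moreover, $g(u)\le(6/7)^K$ for $0\le u\le1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\cN(W)=W$, then a fixed set of $K$ outcomes is determined by the others. This gives (a). For (b), the indicator of $x\in\cN(W)$ is $2^{-K}\sum_{d\in E}(-1)^{\sum_id_is_i(x)}$, and we take its expectation. The bound is (a) for $W=\langle x\rangle$ and a state with $a_x^2=u$, since $(1+2^{-1/2})/2<6/7$.
\end{proof}

\subsection{Tensor powers of stabilizer states}
Let $O_j$ be the group of invertible $j\times j$ binary matrices that preserve the Hamming weight modulo $4$. The following is needed only in Section~\ref{sec:lower}.

\begin{fact}[{\cite[Section 4 and Theorem 5.3]{GNW}}]\label{fact:GNW}
There is a set $\Sigma_{j,j}\supseteq O_j$ of size $\prod_{i=2}^{j}(2^{i-2}+1)$, and there are operators $R(T)$, $T\in\Sigma_{j,j}$, on $j$ registers of $n$ qubits, with the following properties. Each has positive trace and satisfies $\tr(R(T)S^{\otimes j})=1$ for all $S\in\stabn$. On $O_j$, the map $R$ is a unitary representation. Finally,
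\begin{equation}
\sigma_j:=\Ex_{S\in\stabn}S^{\otimes j}=\frac{\sum_TR(T)}{\sum_T\tr R(T)} .
\end{equation}
\end{fact}

\section{Extremality of the rank}\label{sec:rank}
Fix $n\ge1$ and a pattern $E\subseteq\F^t$ of dimension $K$. For a state $\omega$ on $t$ registers of $n$ qubits, let $q_k(\omega):=\Pr[k(L)=k]$, where $L$ is a uniformly random Lagrangian. Let $q_k^*$ be its value for $\omega=S^{\otimes t}$ with $S\in\stabn$. The corank is always at least $k_{\min}:=\max(0,n-K)$.

\begin{theorem}[Likelihood-ratio order]\label{thm:rank}
Suppose that the partial transpose of $\omega$ on each single register is positive semidefinite. Then $q_k(\omega)/q^*_k$ is non-increasing on $k_{\min}\le k\le n$. Consequently, $\sum_k\varphi(k)q_k(\omega)\le\sum_k\varphi(k)q_k^*$ for every non-decreasing $\varphi$.
\end{theorem}

The hypothesis holds for every separable $\omega$, and in particular for $\rho^{\otimes t}$. Section~\ref{ssec:three} proves an inequality for the last measured qubit. Section~\ref{ssec:count} derives the theorem from it, and Section~\ref{ssec:span} draws consequences.

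\subsection{Three neighboring bases}\label{ssec:three}
An isotropic subspace $H$ of dimension $n-1$ lies in exactly three Lagrangians. For each such $L$ we have $k(L)\in\{k(H),k(H)+1\}$.

\begin{lemma}\label{lem:three}
Let $\omega$ be as in Theorem~\ref{thm:rank}, and let $L$ be uniform among the three Lagrangians containing $H$. Condition on any outcomes of $H$ that have positive probability, and let $k=k(H)$. Then
\begin{equation}
\Pr[k(L)=k+1]\le u_k:=\frac{1+2^{n-k-K}}3,
\end{equation}
with equality if $\omega=S^{\otimes t}$ for a stabilizer state $S$.
\end{lemma}
\begin{proof}
Local unitaries preserve the hypothesis. After applying the same Clifford to all registers, we may assume that $H$ is generated by $Z_2,\dots,Z_n$. The three Lagrangians add a measurement of $P\in\{X,Y,Z\}$ on the first qubit. Let $\tau$ be the conditional state of the $t$ first qubits. It is a normalized diagonal block of $\omega$ in the computational basis, so its partial transpose on any one qubit is again a state.

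Let $D\subseteq E$ be the kernel of $d\mapsto\sum_id_is_i|_H$. It has dimension $K-(n-1-k)$. Let $z\in\F^t$ collect the outcomes of $P$. The corank grows exactly when the rank does not, that is, when $d\cdot z=0$ for all $d\in D$. Writing $P^d=\bigotimes_iP^{d_i}$, we obtain
\begin{equation}\label{eq:fourier}
\Pr[k(L)=k+1]=\frac1{3|D|}\sum_{d\in D}\tr\big[\tau\,(X^d+Y^d+Z^d)\big].
\end{equation}
We claim that every term with $d\ne0$ is at most $1$. Since $|d|$ is even, $X^d,Y^d,Z^d$ commute, and their product is $i^{|d|}I$. Three commuting $\pm1$-valued observables with product $-I$ have sum at most $I$. This settles the case $|d|\equiv2\pmod4$. If $|d|\equiv0\pmod 4$, transpose one qubit in the support of $d$, both in $\tau$ and in the observable. The trace is unchanged, $\tau$ remains a state, and the observables become $X^d,-Y^d,Z^d$, whose product is $-I$. This proves the claim. Hence \eqref{eq:fourier} is at most $(|D|+2)/(3|D|)=u_k$.

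Now let $\omega=S^{\otimes t}$. By Fact~\ref{fact:red}, $S$ has a stabilizer in $H^\perp\setminus H$. It is a product of some $P\in\{X,Y,Z\}$ on the first qubit and an element of $H$. Thus $\tau$ is a product of eigenstates of $P$, and the outcome $z_i$ of $P$ is a fixed affine function of $s_i|_H$. For $0\ne d\in D$, this gives $\tr(\tau P^d)=1$, and the other two expectations vanish.
\end{proof}

The bound on $X^d+Y^d+Z^d$ is an entanglement witness of the type studied in \cite{TG}.

\subsection{Comparing consecutive ranks}\label{ssec:count}
\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Draw a uniformly random pair $H\subset L$, with $L$ Lagrangian and $\dim H=n-1$, and measure $L$ on all registers. Given $L$ and the outcomes, $H$ is a uniform hyperplane of $L$, and $\cN(H)=\cN(L)\cap H$. A uniform hyperplane contains a given $k$-dimensional subspace with probability $\theta_k=(2^{n-k}-1)/(2^n-1)$. For $k_{\min}\le k<n$, it follows that
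\begin{align}
\Pr[k(H)=k,\ k(L)=k]&=\theta_k\,q_k(\omega),\label{eq:stay}\\
\Pr[k(H)=k,\ k(L)=k+1]&=(1-\theta_{k+1})\,q_{k+1}(\omega).\label{eq:up}
\end{align}
We may instead draw $H$ first, measure it, and then draw $L$. Since $u_k\le2/3$, Lemma~\ref{lem:three} shows that \eqref{eq:up} is at most $u_k/(1-u_k)$ times \eqref{eq:stay}. Therefore
\begin{equation}\label{eq:lambda}
q_{k+1}(\omega)\le\lambda_k\,q_k(\omega),\qquad 0<\lambda_k:=\frac{u_k}{1-u_k}\cdot\frac{\theta_k}{1-\theta_{k+1}}\le\frac4{2^{k+1}-1}.
\end{equation}
The equality case of the lemma gives $q_{k+1}^*=\lambda_kq_k^*$. Hence all $q_k^*$ in the stated range are positive, and $w_k:=q_k(\omega)/q_k^*$ is non-increasing. Under the distribution $q^*$, the function $w$ has mean $1$ and has non-positive covariance with any non-decreasing $\varphi$. This is the last assertion.
\end{proof}

The hypothesis on $\omega$ cannot be dropped. For $n=1$ and the full pattern with $t=4$, we have $q_1^*=5/12$, whereas the four-qubit GHZ state has $q_1=1/2$.

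\subsection{The spanning probability and a magic monotone}\label{ssec:span}
For $\omega=\rho^{\otimes t}$, counting the elements of $\cN(L)$ with Lemma~\ref{lem:g} gives $\Ex2^{k(L)}=1+(2^n+1)^{-1}\sum_{x\ne0}g(a_x^2)$. Subtracting this from the stabilizer value yields
\begin{equation}\label{eq:first}
\sum_k2^k\big(q_k^*-q_k(\rho^{\otimes t})\big)=\frac{2^n}{2^n+1}\,2^{-K}\sum_{0\ne d\in E}\big(1-A_{|d|/2}(\rho)\big).
\end{equation}

\begin{corollary}[Exact extremality of the spanning probability]
Let $K\ge n$. Every state $\rho$ satisfies $q_0(\rho^{\otimes t})\ge q_0^*$. If $E$ contains a vector of weight at least $4$, as the paired pattern does for $K\ge2$, then equality holds only for $\rho\in\stabn$.
\end{corollary}
\begin{proof}
The ratios $w_k$ are non-increasing with mean $1$, so $w_0\ge1$. If $w_0=1$, they all equal $1$, and \eqref{eq:first} vanishes. Its terms are non-negative, so $A_\alpha(\rho)=1$ for some $\alpha\ge2$. Now apply Fact~\ref{fact:M}.
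\end{proof}

Leone and Bittel \cite{LB} proved that $1-A_\alpha$ is a strong magic monotone on pure states for every integer $\alpha\ge2$: it does not increase on average under stabilizer protocols. For each $t\ge4$, the same is then true of
\begin{equation}
\mathcal M_t(\psi):=2^{1-t}\sum_{2\le\alpha\le t/2}\binom t{2\alpha}\big(1-A_\alpha(\psi)\big).
\end{equation}
Since $A_\alpha\le A_2$, we have $(1-A_2)/8\le\mathcal M_t\le1$. So $\mathcal M_t$ vanishes only on stabilizer states, and its scale does not shrink with $t$.

\begin{corollary}[Measuring magic with single copies]\label{cor:monotone}
For $t\ge\max(4,n+1)$, the monotone $\mathcal M_t(\psi)$ of any pure $n$-qubit state can be estimated to within $\epsilon$, with probability $2/3$, from $O(t/\epsilon^2)$ non-adaptive single-copy Clifford measurements in polynomial time.
\end{corollary}
\begin{proof}
Use the full pattern. The right side of \eqref{eq:first} is $\mathcal M_t(\psi)/(1+2^{-n})$, and the stabilizer value on the left is explicit. By \eqref{eq:lambda}, $q_k\le4^k2^{-k(k-1)/2}$, so the variance of $2^{k(L)}$ is bounded by an absolute constant. Average it over $O(1/\epsilon^2)$ independent bases.
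\end{proof}

\section{Extremality of the entropy}\label{sec:entropy}
The entropy bound is one case of the following comparison.

\begin{theorem}[Fourth-order comparison]\label{thm:four}
Let $f$ be continuous on $[0,\infty)$ and four times continuously differentiable on $(0,\infty)$, with $f^{(4)}\ge0$. Every pure $n$-qubit state $\psi$ satisfies
\begin{equation}
\Ex f(X_\psi)\le\Ex f(X_n^*).
\end{equation}
If $f^{(4)}>0$, then equality holds only for $\psi\in\stabn$.
\end{theorem}

We prove it in Section~\ref{ssec:ind}, specialize it in Section~\ref{ssec:eur}, and apply it to learning in Section~\ref{ssec:learn}.

\subsection{Exposing one generator}\label{ssec:ind}
\begin{proof}[Proof of Theorem~\ref{thm:four}]
We use induction on $n$, for all $f$ at once. For $n=0$, both variables equal $1$. For $n\ge1$, draw a uniform $x\ne0$, a uniform sign, and a uniform stabilizer state $S$ in the $+1$ eigenspace of $\pm P_x$. By Clifford symmetry, $S$ is uniform in $\stabn$.

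A Clifford unitary identifies this eigenspace with $n-1$ qubits. The projection of $\psi$ onto it has squared norm $(1\pm a_x)/2$. Let $\psi'$ be the normalized projection, chosen arbitrarily if the projection vanishes. Conditionally on $\pm P_x$, the variable $X_\psi$ is distributed as $(1\pm a_x)X_{\psi'}$. Define
\begin{equation}
h(z):=\Ex f(zX^*_{n-1}),\qquad G(u):=\tfrac12\big(h(1+\sqrt u)+h(1-\sqrt u)\big).
\end{equation}
The induction hypothesis, applied to $z\mapsto f((1\pm a_x)z)$, gives $\Ex f(X_\psi)\le\Ex_{x\ne0}G(a_x^2)$.

The function $h''$ is convex on $(0,\infty)$, because $h^{(4)}\geq0$. For $0<v<1$,
\begin{equation}
G'(v^2)=\frac{h'(1+v)-h'(1-v)}{4v}=\frac14\int_0^1\big(h''(1+vy)+h''(1-vy)\big)\,dy .
\end{equation}
By convexity of $h''$, the integrand is non-decreasing in $v$. So $G$ is convex on $[0,1]$. As $\psi$ is pure, $\Ex_{x\ne0}a_x^2=1/(2^n+1)$. Bounding $G$ by its chord gives
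\begin{equation}
\Ex_{x\ne0}G(a_x^2)\le\frac{2^n}{2^n+1}\,G(0)+\frac1{2^n+1}\,G(1)=\Ex h(B_n)=\Ex f(X_n^*).
\end{equation}
If $f^{(4)}>0$, then $h''$ and $G$ are strictly convex. Equality then forces $a_x^2\in\{0,1\}$ for all $x$, so $A_2(\psi)=1$ and $\psi\in\stabn$.
\end{proof}

\subsection{Entropy, information and moments}\label{ssec:eur}
Let $\mathsf H(L,\rho)$ be the Shannon entropy of the outcome when $L$ is measured on $\rho$.

\begin{corollary}\label{cor:entropy}
The following hold for every $n\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Every state $\rho$ satisfies $\Ex_L\mathsf H(L,\rho)\ge n-c_n$, with equality if and only if $\rho\in\stabn$.
\item The largest mutual information between a uniformly random $S\in\stabn$ and the outcome of a POVM on one copy of $S$ is $c_n$.
\item For pure $\psi$, we have $\Ex X_\psi^\alpha\le\prod_{j=1}^n\frac{2^j+2^{\alpha-1}}{2^j+1}$ if $\alpha\in[1,2]\cup[3,\infty)$. The reverse inequality holds if $\alpha\in(0,1]\cup[2,3]$.
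\item A nonzero vector is orthogonal to at most a fraction $(1-2^{-n})/3$ of all stabilizer states, and stabilizer states attain this bound.
\end{enumerate}
\end{corollary}
\begin{proof}
For pure $\psi$, we have $\Ex_L\mathsf H(L,\psi)=n-\Ex X_\psi\log_2X_\psi$, and $z\log_2z$ has a positive fourth derivative. Theorem~\ref{thm:four} and \eqref{eq:mom} give (a) in this case. Distinct states have distinct outcome distributions for some $L$, so strict concavity of the entropy gives strict inequality for mixed states.

For (b), refining a POVM cannot decrease the information. We may thus take its elements to be $2^nw_y\ket{\phi_y}\!\bra{\phi_y}$, with unit vectors $\phi_y$ and a probability distribution $w$. Outcome $y$ has overall probability $w_y$, so the information is $\sum_yw_y\Ex X_{\phi_y}\log_2X_{\phi_y}\le c_n$. The computational basis attains equality.

For (c), apply the theorem to $\pm z^\alpha$, according to the sign of $\alpha(\alpha-1)(\alpha-2)(\alpha-3)$. As $\alpha\downarrow0$ the product telescopes, and we get $\Pr[X_\psi>0]\ge(2+2^{-n})/3$. This is (d).
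\end{proof}

The analogue of (a) fails for a qutrit. The state $(\ket1-\ket2)/\sqrt2$ has entropy $1$ in each of the four stabilizer bases, while a stabilizer state has average entropy $\frac34\log_23>1$.

\subsection{The cost of non-adaptive learning}\label{ssec:learn}
\begin{theorem}\label{thm:learn}
A non-adaptive single-copy algorithm that identifies every $n$-qubit stabilizer state with probability at least $1-\delta$ uses at least $((1-\delta)n^2/2-1)/c_n$ copies. Conversely, a polynomial-time non-adaptive algorithm achieves error $O(n^{-1/3})$ with $n^2/(2c_n)+O(n^{5/3})$ copies.
\end{theorem}
\begin{proof}
For the lower bound, let $S$ be uniform and condition on the choice of POVMs. The $t$ outcomes are independent given $S$, so by Corollary~\ref{cor:entropy}(b) they carry at most $c_nt$ bits about $S$. Apply Fano's inequality and $\log_2|\stabn|\ge n^2/2$.

For the algorithm, put $r=\lceil n^{2/3}\rceil$ and $m=\lceil(n+2r)/c_n\rceil$. For $1\le b\le m$, put $K_b=\lceil n+3r-c_n(b-1)\rceil\ge r$. Draw independent uniform Lagrangians $L_1,\dots,L_m$, and measure $L_b$ on $K_b+1$ copies with the full pattern. This uses $n^2/(2c_n)+O(n^{5/3})$ copies. Starting from $V_0=0$, compute
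\begin{equation}
V_b=V_{b-1}+\big(\cN(L_b)\cap V_{b-1}^\perp\big).
\end{equation}
Output $V_m$, with the signs observed for its generators.

Let $M$ be the Lagrangian of the state, and let $U_b=\sum_{i\le b}(L_i\cap M)$. We show that, with high probability, $V_b=U_b$ for all $b$ and $U_m=M$. Put $\kappa_b=\sum_{i\le b}\dim(L_i\cap M)$. By Lemma~\ref{lem:bern}, the summands are independent with mean $c_n$ and variance at most $c_n$. Kolmogorov's inequality shows that, except with probability $c_nm/r^2=O(n^{-1/3})$,
\begin{equation}\label{eq:kappa}
\kappa_b\ge c_nb-r\qquad\text{for all }b\le m.
\end{equation}
Given their dimensions, the spaces $L_i\cap M$ are independent uniform subspaces of $M$. A nonzero functional on $M$ vanishes on a uniform $k$-dimensional subspace with probability at most $2^{-k}$. Counting the functionals that vanish on $U_b$ gives
\begin{equation}\label{eq:func}
\Ex\big[2^{n-\dim U_b}-1\ \big|\ \kappa_1,\dots,\kappa_b\big]\le2^{n-\kappa_b}.
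\end{equation}

If $b$ is the first index with $V_b\ne U_b$, then $\cN(L_b)$ contains some $x\in U_{b-1}^\perp\setminus M$. Each such $x$ has $a_x=0$, so it lies in $\cN(L_b)$ with probability $2^{-K_b}/(2^n+1)$. Given $L_1,\dots,L_{b-1}$, such an $x$ therefore exists with probability at most $2^{n-\dim U_{b-1}-K_b}$. By \eqref{eq:func}, the probability that one exists and that $\kappa_{b-1}\ge c_n(b-1)-r$ is at most $2^{-r}+2^{-2r}$. Finally, \eqref{eq:kappa} implies $\kappa_m\ge n+r$, and \eqref{eq:func} gives $\Pr[U_m\ne M,\ \kappa_m\ge n+r]\le2^{-r}$. A union bound completes the proof.
\end{proof}

\section{Testing with \texorpdfstring{$n+O(1/\epsilon)$}{n+O(1/eps)} copies}\label{sec:upper}
We return to the rank and use it to build a tester with leading constant one.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\epsilon<1$ and $0<\delta\le1/3$. There is a polynomial-time adaptive single-copy algorithm that distinguishes $\rho\in\stabn$ from $\Fs(\rho)\le1-\epsilon$ with error at most $\delta$, using $n+O(\epsilon^{-1}\log^2(1/\delta))$ copies. It uses only Clifford measurements, and $\rho$ may be mixed.
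\end{theorem}

Section~\ref{ssec:nonad} analyzes non-adaptive rank tests, and Section~\ref{ssec:amp} adds the amplification. In both, $M=M_\rho$ is the Lagrangian from Fact~\ref{fact:M}.

\subsection{Non-adaptive rank tests}\label{ssec:nonad}
For the analysis, imagine an independent experiment that measures $M$ with the same pattern as the rank test, and let $N:=\cN(M)$. For each fixed $L$, both $\cN(L)\cap M$ and $L\cap N$ are distributed as $\cN(L\cap M)$. We may therefore replace $\cN(L)$ by $L\cap N$, at the cost of the following error.

\begin{lemma}\label{lem:outside}
For every Lagrangian $L$, we have $\Pr[\cN(L)\not\subseteq M]\le2^{n-K}+2\,(6/7)^K\sum_{x\in L}a_x^2$. For uniform $L$, the expectation of $\sum_{x\in L}a_x^2$ is at most $2$.
\end{lemma}
\begin{proof}
The function $g$ of Lemma~\ref{lem:g} is convex and $g(0)=2^{-K}$. Hence $g(u)\le2^{-K}+2u(6/7)^K$ for $u\le1/2$. Sum this over $x\in L\setminus M$. The expectation is $1+(2^n+1)^{-1}\sum_{x\ne0}a_x^2\le2$.
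\end{proof}

\begin{proposition}\label{prop:nonad}
Use any pattern of dimension $K=n+\lceil40/\epsilon\rceil$, and suppose that $\Fs(\rho)\le1-\epsilon$.
\begin{enumerate}[label=(\alph*)]
\item The average spanning probability satisfies $q_0(\rho^{\otimes t})\ge q_0^*+1/6$.
\item Draw a uniform isotropic subspace $H$ of dimension $n-1$. Measure each of the three Lagrangians containing it on fresh copies, and reject if all three coranks are zero. This test never rejects a stabilizer state, and it rejects $\rho$ with probability at least $1/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
For uniform $L$, Lemma~\ref{lem:outside} gives $\Pr[\cN(L)\not\subseteq M]\le2^{-40}+4(6/7)^{41}<0.01$. By Lemma~\ref{lem:g}(a), $\Pr[N=M]\le e^{-40}$. Put $Q=\prod_{j=1}^n(1+2^{-j})^{-1}>0.41$. By Lemma~\ref{lem:bern}, the probability that $L\cap N=0$ is $Q$ if $N=M$, and at least $3Q/2$ otherwise. So $q_0^*\le Q$ and $q_0(\rho^{\otimes t})\ge Q+(1-e^{-40})Q/2-0.01$, which proves (a).

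For (b), the three Lagrangians cover $H^\perp$, which has dimension $n+1$ and so meets every Lagrangian nontrivially. For a stabilizer state, one of the coranks is therefore positive. Now consider $\rho$. By symmetry and Lemma~\ref{lem:bern}, $H\cap M=0$ with probability $3Q/2$. In that case $M\cap H^\perp=\{0,x\}$, where $x$ is uniform in $M\setminus\{0\}$ and lies in exactly one of the three Lagrangians. A proper subspace of $M$ misses at least half of the nonzero vectors, so $x$ is non-constant with probability at least $(1-e^{-40})/2$. The rejection probability is thus at least $(1-e^{-40})\,3Q/4-0.03>1/4$.
\end{proof}

With the full or the paired pattern, a constant number of repetitions of either test gives a non-adaptive tester with $O(n+1/\epsilon)$ copies. This order is optimal for $\epsilon\le1/5$ \cite[Lemma IV.2]{BEGMS}.

\subsection{Amplifying before the rank test}\label{ssec:amp}
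Let $C$ be a large absolute constant, and set
\begin{equation}
m=\lceil C\log(1/\delta)\rceil,\qquad\ell=\lceil C\epsilon^{-1}\log(1/\delta)\rceil,\qquad K=n+10\ell m .
\end{equation}
If $n<m+4$, then $O(\log(1/\delta))$ repetitions of Proposition~\ref{prop:nonad}(b) already prove Theorem~\ref{thm:upper}. Otherwise we run the following algorithm, always with the full pattern.
\begin{enumerate}
\item Set $H_0=0$.
\item For $i=1,\dots,m$, draw $L_i$ uniformly among the Lagrangians containing $H_{i-1}$. If $i<m$, measure $L_i$ on $\ell+1$ fresh copies and let $H_i$ be the constant subspace.
\item Measure $L_m$ on $K+1$ fresh copies. Accept if and only if the corank is at least $0.6\,m$.
\end{enumerate}
It uses $n+O(\ell m)$ copies and runs in polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Completeness.} Let $\rho$ be a stabilizer state, so that $M$ is its Lagrangian. Put $\kappa_0=0$ and $\kappa_i=\dim(L_i\cap M)$. Stabilizers are always constant. Hence $H_i\cap M=L_i\cap M$, and the final corank is at least $\kappa_m$. By Fact~\ref{fact:red} and Lemma~\ref{lem:bern}, the increment $\kappa_i-\kappa_{i-1}$ is distributed, given the past, as $\beta_1+\dots+\beta_h$ with $h=n-\dim H_{i-1}$.

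For $i=1$ we have $h=n\ge4$. For $i>1$, $h$ is the rank of $\ell$ independent uniform vectors in a space of dimension $n-\kappa_{i-1}$. As long as $\kappa_{i-1}<0.6m$, this dimension is at least $4$, so $h\ge4$ except with probability $2^{4-\ell}$. Since $c_4>0.70$, Chernoff's bound gives $\Pr[\kappa_m<0.6m]\le m2^{4-\ell}+e^{-\Omega(m)}\le\delta$.

\medskip\noindent\emph{Soundness.} Let $\Fs(\rho)\le1-\epsilon$. We proceed in three steps.

\emph{Step 1: the final constant subspace lies in $M$.} For isotropic $W$, Parseval's identity shows that $|W|^{-1}\sum_{x\in W}a_x^2$ is the collision probability of the outcome of $W$. It can only grow when we pass to a subspace. Each $H_i$ has codimension at most $\ell$ in $L_i$, so $L_1\cap L_m$ has codimension at most $\ell m$ in $L_m$. Therefore
\begin{equation}
\sum_{x\in L_m}a_x^2\le2^{\ell m}\sum_{x\in L_1\cap L_m}a_x^2\le2^{\ell m}\sum_{x\in L_1}a_x^2 .
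\end{equation}
Since $L_1$ is uniform and $(6/7)^{10}<1/4$, Lemma~\ref{lem:outside} gives $\Pr[\cN(L_m)\not\subseteq M]\le5\cdot2^{-\ell m}$.

Let $N=\cN(M)$ come from an imagined measurement of $K+1$ copies, independent of the algorithm. Now put $\kappa_i=\dim(L_i\cap N)$. As $\cN(L_m)\cap M$ is distributed as $L_m\cap N$, it remains to bound $\Pr[\kappa_m\ge0.6m]$. For $2\le i\le m$, abbreviate $L=L_{i-1}$ and $H=H_{i-1}$. Call round $i$ \emph{bad} if $L\cap N^\perp\subseteq H$, and \emph{good} otherwise.

\emph{Step 2: bad rounds are rare.} Fix $L$, which is independent of $N$, and put $W=L\cap M$. If $L\cap N^\perp$ contains a vector outside $M$, then by Lemma~\ref{lem:g}(b) that vector lies in $H$ with probability at most $(6/7)^\ell$. Otherwise $L\cap N^\perp=W$, because $M\subseteq N^\perp$. In that case $N+W$ is a Lagrangian by Fact~\ref{fact:red}, so it equals $M$. It thus suffices to bound the probability that both $W\subseteq H$ and $N+W=M$.

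Let $\pi$ be the largest probability of an outcome of $W$. If $\pi\le1-\epsilon/2$, then $\Pr[W\subseteq H]\le e^{-\epsilon\ell/2}$ by Lemma~\ref{lem:g}(a). Suppose that $\pi>1-\epsilon/2$. Every outcome of $M$ has probability at most $1-\epsilon$. So two independent outcomes of $M$ are different but agree on $W$ with probability at least $\pi(\pi-1+\epsilon)\ge\epsilon/4$. If two of the imagined outcomes do so, their difference is a nonzero functional on $M$ that vanishes on $N+W$. There are at least $2\ell$ disjoint pairs, so $\Pr[N+W=M]\le e^{-\epsilon\ell/2}$. Altogether, each round is bad with probability at most $(6/7)^\ell+e^{-\epsilon\ell/2}$.

\emph{Step 3: good rounds make slow progress.} Let $J=\sum_{j\ge2}\beta_j$, which has mean $c_\infty-1/3<0.44$. Condition on $N$ and on everything that precedes the choice of $L_i$. This determines whether round $i$ is good. We claim that if it is, then $\kappa_i-\kappa_{i-1}$ is stochastically dominated by $J$. By \eqref{eq:red2},
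\begin{equation}\label{eq:step}
\kappa_i=\dim(H\cap N)+\dim\big((L_i/H)\cap\bar N\big).
\end{equation}
If $H\cap N\ne L\cap N$, the first term is at most $\kappa_{i-1}-1$, and Lemma~\ref{lem:bern} shows that the second is dominated by $1+J$. If $H\cap N=L\cap N$, the first term equals $\kappa_{i-1}$. Since the round is good, $H\cap N^\perp$ is a proper subspace of $L\cap N^\perp$, and the two have the same intersection with $N$. Hence
\begin{equation}
\dim\big(N+(H\cap N^\perp)\big)<\dim\big(N+(L\cap N^\perp)\big)=n .
\end{equation}
By \eqref{eq:red1}, $\bar N$ is not Lagrangian. The sum in Lemma~\ref{lem:bern} then omits $\beta_1$, so the second term of \eqref{eq:step} is dominated by $J$. This proves the claim.

The initial value $\kappa_1$ is dominated by $1+J$. We can therefore couple the process with independent copies $J_1,\dots,J_m$ of $J$ so that $\kappa_m\le1+\sum_iJ_i$ whenever all rounds are good. By Chernoff's bound, the acceptance probability is at most
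\begin{equation}
5\cdot2^{-\ell m}+m\big((6/7)^\ell+e^{-\epsilon\ell/2}\big)+e^{-\Omega(m)},
\end{equation}
which is at most $\delta$ for large $C$.
\end{proof}

\section{Lower bound of \texorpdfstring{$n-O(1)$}{n-O(1)} copies}\label{sec:lower}
It remains to show that no single-copy protocol succeeds before linear dependencies appear.

\begin{theorem}[Lower bound]\label{thm:lower}
Run an adaptive single-copy protocol on $t$ copies of either a uniformly random $n$-qubit stabilizer state or the maximally mixed state. The total variation distance between the two distributions of transcripts is $O(2^{(t-n)/2})$, with an absolute implied constant.
\end{theorem}

Section~\ref{ssec:flat} shows that the rank of $\sigma_j$ is comparable to its inverse purity. Section~\ref{ssec:one} uses this to bound the influence of one outcome and completes the proof.

\subsection{Rank and purity of the moment operator}\label{ssec:flat}
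Let $\Phi(n,j):=\tr\sigma_j^2=2^{-nj}\Ex(X_n^*)^j$. For $j\ge1$, \eqref{eq:mom} gives
\begin{equation}\label{eq:Phi}
\Phi(n-1,j)=2^j\,\frac{2^n+1}{2^n+2^{j-1}}\,\Phi(n,j)\le2^j\,\Phi(n,j).
\end{equation}

\begin{lemma}\label{lem:flat}
There is an absolute constant $C_0$ with $\operatorname{rank}(\sigma_j)\,\Phi(n,j)\le C_0$ for all $n,j\geq1$.
\end{lemma}
\begin{proof}
We use Fact~\ref{fact:GNW}. Each unitary $R(O)$ fixes each $\ket S^{\otimes j}$. So $\sigma_j$ is supported on the range of the projector $|O_j|^{-1}\sum_OR(O)$, whose trace is at most $|O_j|^{-1}\sum_T\tr R(T)$. Also, $\Phi(n,j)=\Ex_S\tr(\sigma_jS^{\otimes j})=|\Sigma_{j,j}|/\sum_T\tr R(T)$. Hence
\begin{equation}
\operatorname{rank}(\sigma_j)\,\Phi(n,j)\le|\Sigma_{j,j}|/|O_j| .
\end{equation}
To bound this ratio, let $j\ge2$. If $|u|\equiv2\pmod4$, then the involution $y\mapsto y+(u\cdot y)u$ lies in $O_j$, because $|y+u|\equiv|y|+|u|-2(u\cdot y)\pmod4$. Suppose that $|v|\equiv1\pmod4$ and that $v_i=0$ for some $i$. The involution with $u=v+e_i$ maps $e_i$ to $v$. Since $O_j$ contains all permutations, the orbit of $e_j$ contains every such $v$. By the roots-of-unity filter, their number is $\nu_j=2^{j-2}+O(2^{j/2})$, and $\nu_j\ge1$. The stabilizer of $e_j$ contains $O_{j-1}$, so $|O_j|\ge\nu_j|O_{j-1}|$. It follows that
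\begin{equation}
\frac{|\Sigma_{j,j}|}{|O_j|}\le\prod_{i=2}^j\frac{2^{i-2}+1}{\nu_i}=\prod_{i=2}^j\big(1+O(2^{-i/2})\big)=O(1).\qedhere
\end{equation}
\end{proof}

\subsection{The influence of one outcome}\label{ssec:one}
Suppose that one copy of a random stabilizer state is measured, and that the outcome corresponds to a POVM element proportional to $\ket\phi\!\bra\phi$. The conditional state of $j$ further copies is
\begin{equation}
\sigma_j^\phi:=\Ex_S\Big[2^n|\!\braket{S|\phi}\!|^2\,S^{\otimes j}\Big].
\end{equation}

\begin{lemma}\label{lem:one}
For every unit vector $\phi$ and every $j\ge1$, we have $\|\sigma_j^\phi-\sigma_j\|_1^2\le C_0\,2^{j-n-1}$.
\end{lemma}
\begin{proof}
Expanding in the Pauli basis gives
\begin{equation}
\sigma_j^\phi-\sigma_j=\sum_{x\ne0}\bra\phi P_x\ket\phi\,\Delta_x,\qquad\Delta_x:=\Ex_S\big[\tr(SP_x)\,S^{\otimes j}\big].
\end{equation}
Conjugation by $P_y^{\otimes j}$ multiplies $\Delta_x$ by $+1$ if $P_x$ and $P_y$ commute, and by $-1$ otherwise. Hence the $\Delta_x$ are pairwise orthogonal in the Hilbert--Schmidt inner product.

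Next, $\Delta_x=(\sigma_+-\sigma_-)/(2(2^n+1))$, where $\sigma_\pm$ is the average of $S^{\otimes j}$ over the states stabilized by $\pm P_x$. These two operators have orthogonal supports, and each has purity $\Phi(n-1,j)$. Using $\sum_{x\ne0}\bra\phi P_x\ket\phi^2=2^n-1$ and \eqref{eq:Phi}, we find
\begin{equation}
\|\sigma_j^\phi-\sigma_j\|_2^2=\frac{2^n-1}{2(2^n+1)^2}\,\Phi(n-1,j)\le2^{j-n-1}\,\Phi(n,j).
\end{equation}
The difference is supported on the range of $\sigma_j$. By Cauchy--Schwarz, its squared trace norm is at most $\operatorname{rank}(\sigma_j)$ times this quantity. Lemma~\ref{lem:flat} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b_t$ be the supremum of the distance over all protocols with $t$ copies. Since $\sigma_1$ is maximally mixed, $b_1=0$. For a protocol with $j+1$ copies, we may refine the first POVM so that its elements have rank one. Its outcome $\phi$ has the same distribution in both cases. Given $\phi$, the rest is a protocol with $j$ copies, run either on $\sigma_j^\phi$ or on the maximally mixed state. By the triangle inequality,
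\begin{equation}
b_{j+1}\le b_j+\tfrac12\max_\phi\|\sigma_j^\phi-\sigma_j\|_1 .
\end{equation}
Insert Lemma~\ref{lem:one} and sum the geometric series.
\end{proof}

\begin{corollary}[Single-copy complexity of stabilizer testing]
Fix $0<\epsilon\le1/2$ and $0<\delta<1/2$. The least number of copies with which an adaptive single-copy algorithm solves stabilizer testing at accuracy $\epsilon$ with error $\delta$ is $n\pm O(1)$, where the constant depends only on $\epsilon$ and $\delta$. This holds with or without the promise that the input is pure.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound we use the reduction of \cite[Section 4.1]{HH}. A Haar-random pure state has $\Fs\le1/2$ with probability $1-o(1)$. A tester therefore distinguishes it from a random stabilizer state with bias at least $1-2\delta-o(1)$. By \cite{Har}, a single-copy protocol distinguishes a Haar-random state from the maximally mixed state with bias $O(t^22^{-n/2})$, which is $o(1)$ for $t\le n$. Theorem~\ref{thm:lower} and the triangle inequality then give $2^{(t-n)/2}=\Omega(1-2\delta)$.
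\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AG} S.~Aaronson and D.~Gottesman. Identifying stabilizer states. Talk, Perimeter Institute, 2008.
\bibitem{ABDY} S.~Arunachalam, S.~Bravyi, A.~Dutt and T.~J.~Yoder. Optimal algorithms for learning quantum phase states. TQC 2023.
\bibitem{AS} S.~Arunachalam and L.~Schatzki. Optimal stabilizer testing and learning with limited quantum memory. arXiv:2607.02444.
\bibitem{BEGMS} L.~Bittel, J.~Eisert, W.~Gong, A.~A.~Mele and L.~Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031.
\bibitem{BELMO} L.~Bittel, J.~Eisert, L.~Leone, A.~A.~Mele and S.~F.~E.~Oliviero. A complete theory of the Clifford commutant. arXiv:2504.12263.
\bibitem{Bu} K.~Bu. Extremality of stabilizer states. arXiv:2403.13632.
\bibitem{CCLW} R.~Chang, M.~C.~Caro, M.~Larocca and M.~West. Sample-optimal learning of stabilizer states. arXiv:2609.10974.
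\bibitem{GIKL} S.~Grewal, V.~Iyer, W.~Kretschmer and D.~Liang. Efficient learning of quantum states prepared with few non-Clifford gates. arXiv:2305.13409.
\bibitem{GNW} D.~Gross, S.~Nezami and M.~Walter. Schur--Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations. Commun.\ Math.\ Phys.\ 385 (2021).
\bibitem{Har} A.~W.~Harrow. Approximate orthogonality of permutation operators, with application to quantum information. arXiv:2309.00715.
\bibitem{HL} M.~Hayashi and Y.~Lu. Exact critical curve for uniform stabilizer-state identification. arXiv:2610.00266.
\bibitem{HH} M.~Hinsche and J.~Helsen. Single-copy stabilizer testing. STOC 2025. arXiv:2410.07986.
\bibitem{KG} R.~Kueng and D.~Gross. Qubit stabilizer states are complex projective 3-designs. arXiv:1510.02767.
\bibitem{KZG} R.~Kueng, H.~Zhu and D.~Gross. Distinguishing quantum states using Clifford orbits. arXiv:1609.08595.
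\bibitem{LB} L.~Leone and L.~Bittel. Stabilizer entropies are monotones for magic-state resource theory. Phys.\ Rev.\ A 110, L040403 (2024).
\bibitem{LL} W.~Li and J.~Liu. The exact information cost of randomized measurements in quantum metrology. arXiv:2611.00599.
\bibitem{LS} E.~H.~Lieb and J.~P.~Solovej. Proof of an entropy conjecture for Bloch coherent spin states and its generalizations. Acta Math.\ 212 (2014).
\bibitem{Nic} F.~Nicola. The wave function of stabilizer states and the Wehrl conjecture. arXiv:2406.06173.
\bibitem{San} J.~S\'anchez. Entropic uncertainty and certainty relations for complementary observables. Phys.\ Lett.\ A 173 (1993).
\bibitem{TG} G.~T\'oth and O.~G\"uhne. Entanglement detection in the stabilizer formalism. Phys.\ Rev.\ A 72, 022340 (2005).
\end{thebibliography}

\end{document}
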